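# On the Exponential Cost of Down-Translating in SET-Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** SET-Adam modifies Adam by down-scaling, $\epsilon$-embedding and down-translating, with the aim of narrowing the range of adaptive stepsizes and generalising like SGD. We show that down-translating can have the opposite effect, by a factor exponential in the depth. The example is one-sparse regression with $\pm\sigma$ label noise on a diagonal linear network of depth $L$ and width $d$. Training starts at a sparse minimiser and uses fixed momentum parameters and a sufficiently small constant stepsize.

If $\beta_2\ge\max(\beta_1,0.9)$, then SGD with momentum, Adam, and SET-Adam without down-translating approach the flattest minimiser. The last of these ends with range $\sqrt{1+R^2}$, where $R=\sigma/\sqrt{d\epsilon}$. Now take any down-translating strength $\tau\in(0,1)$, large $R$, a generic sparse start, and $\beta_2$ close enough to 1. The range becomes $\Theta(R^L)$, the Hessian trace becomes $\Theta(R^{2L-2})$, and the excess risk is multiplied by $\Theta(R^{L-1})$. We determine all three leading constants. At the default values $(\beta_1,\beta_2,\tau)=(0.9,0.999,0.5)$, an explicit instance has range above $4^{L+3}$ and Hessian trace above $16^L$. We also show that, in the limit $\beta_2\to1$, a whole class of ways to uplift Adam's stepsizes destabilises the flattest minimiser.

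## I. Introduction

Stochastic gradient descent (SGD) with momentum trains a model $\boldsymbol\theta$ from stochastic gradients $\boldsymbol g_t$ by

$$\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+\boldsymbol g_t,\qquad \boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta\boldsymbol m_t .$$

Adam [2] gives each coordinate its own stepsize. Let $\bar{\boldsymbol m}_t$ and $\bar{\boldsymbol v}_t$ be the bias-corrected exponential moving averages (EMAs) of $\boldsymbol g_t$ and $\boldsymbol g_t^2$, with parameters $\beta_1,\beta_2\in[0,1)$. The update is

$$\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta\,\boldsymbol\alpha_t\odot\bar{\boldsymbol m}_t,\qquad \boldsymbol\alpha_t=1/(\sqrt{\bar{\boldsymbol v}_t}+\epsilon).$$

The variant Adam$^\star$ uses $\boldsymbol\alpha_t=1/\sqrt{\bar{\boldsymbol v}_t+\epsilon}$.

Zhang [1] interprets AdaBound [3], RAdam [4] and AdaBelief [5] as ways of making the entries of $\boldsymbol\alpha_t$ more alike, and proposes SET-Adam for the same purpose. In layer $l$ it computes

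$$\boldsymbol w_{l,t}=\sqrt{\cos^2(\angle\bar{\boldsymbol v}_{l,t}\boldsymbol 1)\,\bar{\boldsymbol v}_{l,t}+\epsilon},\qquad 
\boldsymbol\alpha_{l,t}=\frac1{\boldsymbol w_{l,t}-\tau\min_i\boldsymbol w_{l,t}[i]} .\tag{1}$$

The subtraction is called down-translating, and its role is to uplift small stepsizes. The theory in [1] concerns deterministic convex problems, while the narrower range and better generalisation during training are supported by experiments. We ask how far these two observations can be turned into guarantees.

The long-run effect of noise on an optimizer has been studied through its motion along a manifold of minimisers. Under label noise, SGD reduces the Hessian trace [6], [7]; the analysis in [7] builds on Katzenberger [8]. Li, Wen and Lyu [9] show that Adam reduces a different sharpness measure when $1-\beta_2$ is of order $\eta^2$. They also give evidence that Shampoo has no such measure. Zhang, Wen, Li and Lyu [10] treat $1-\beta_2$ of order $\eta^\alpha$ for $1\le\alpha<2$. At $\alpha=1$ they find an extra drift that can move Adam away from sharpness minima. Sharpening effects have also been identified for full-batch Adam [11] and for SGD with anisotropic label noise [12].

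We keep $\beta_2$ fixed while $\eta$ becomes small, and determine where the resulting motion leads on a standard network. To our knowledge, earlier work gives no separation of the size obtained here. For the regression problem of Section II-B, we make four contributions.

(a) Without down-translating, the optimizers approach the flattest minimiser whenever $\beta_2\ge\max(\beta_1,0.9)$ (Theorem 1).

(b) For every $\tau\in(0,1)$, small $\epsilon$, a generic sparse start and $\beta_2$ near 1, down-translating raises the range to its $L$th power, up to a constant factor. We obtain asymptotically exact formulas for range, sharpness and excess risk (Theorem 2).

(c) For a suitable noise level and start, exponential growth in $L$ already occurs at the default parameters (Theorem 3).

(d) In the limit $\beta_2\to1$, consider any smooth coordinatewise rule that agrees with $\epsilon$-free Adam for large gradients and exceeds it somewhere. At every depth, the flattest minimiser is repelling for some noise level (Theorem 4).

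**Notations:** Vector operations are elementwise, $\boldsymbol y[i]$ is the $i$th entry of $\boldsymbol y$, and $\boldsymbol 1$ is the all-one vector. Iterations are indexed by $t$, and $u$ denotes continuous time.

## II. Design of the Example

### A. Motivation of the construction

This subsection is informal. Suppose a layer contains a coordinate with zero gradient. The minimum in (1) is then $\sqrt\epsilon$, so at large gradients SET-Adam resembles Adam with a *negative* $\epsilon$. The size $\phi$ of an update then decreases as the gradient grows.

Consider a product $ab$ with $a\gg b$, fitted to noisy labels. The gradient for $a$ is proportional to $b$, so $\Delta a\approx\phi(b)\Delta b$ up to a constant factor. The weight $b$ fluctuates around $1/a$. Summing over its fluctuations leaves the term $-\frac12\sum\phi'(b)(\Delta b)^2$. Hence the large weight shrinks if $\phi'>0$ and grows if $\phi'<0$. In a deep network, $L-1$ weights can grow together, and the remaining weight must compensate for all of them.

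### B. Design of the regression problem

Let $L,d\ge2$. The diagonal linear network [13] maps $\boldsymbol z\in\mathbb R^d$ to $\sum_i\boldsymbol z[i]\prod_{l=1}^L\boldsymbol\theta_l[i]$. Each iteration uses the squared loss on a fresh sample. The input $\boldsymbol z$ is uniform on $\{\pm1\}^d$, and the label is $\boldsymbol z[1]\pm\sigma$ with an independent fair sign. The excess population risk is

$$f(\boldsymbol\theta)=\tfrac12\|\boldsymbol\theta_1\odot\cdots\odot\boldsymbol\theta_L-\boldsymbol e_1\|_2^2 .$$

Write $a_l=\boldsymbol\theta_l[1]$. Throughout, we start with $\boldsymbol\theta_l[i]=0$ for $i\ge2$ and with $\boldsymbol a$ in

$$\mathcal M=\{\boldsymbol a\in(0,\infty)^L:\ a_1\cdots a_L=1\}.$$

The zero weights have zero gradients and never move. On $\mathcal M$, the Hessian trace is $\sum_l a_l^{-2}\ge L$, with equality only at the *flattest minimiser* $\boldsymbol a=\boldsymbol 1$.

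Each layer has one active coordinate. Thus the squared cosine in (1) equals $1/d$ and the minimum equals $\sqrt\epsilon$. Put

$$s_l(\boldsymbol a)=R\prod_{k\ne l}a_k,\qquad \rho(\boldsymbol a)=\frac{a_1\cdots a_L-1}{\sigma},\qquad e_t=\xi_t-\rho(\boldsymbol a_{t-1}),$$

where the $\xi_t$ are independent fair signs. The gradient for $a_l$ is $-(\sigma/R)e_ts_l(\boldsymbol a_{t-1})$. Let $\hat m_{l,t}$ and $\hat v_{l,t}$ be the bias-corrected EMAs of $e_ts_l(\boldsymbol a_{t-1})$ and its square. All four optimizers take the form

$$a_{l,t}=a_{l,t-1}+h\,\hat m_{l,t}\,\frac{\phi(\sqrt{\hat v_{l,t}})}{\sqrt{\hat v_{l,t}}},\tag{2}$$

with the following choices.

| optimizer | $\phi(s)$ | $R$ | $h$ |
|---|---|---|---|
| SGD with momentum (no bias correction) | $s$ | $\sigma$ | $\eta/(1-\beta_1)$ |
| Adam | $s/(1+s)$ | $\sigma/\epsilon$ | $\eta$ |
| Adam$^\star$ | $s/\sqrt{1+s^2}$ | $\sigma/\sqrt\epsilon$ | $\eta$ |
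| SET-Adam | $s/(\sqrt{1+s^2}-\tau)$ | $\sigma/\sqrt{d\epsilon}$ | $\eta\sqrt d$ |

We evaluate a run on the window $\mathcal W_T=\{t:T\le h^2t\le2T\}$ by

$$\mathrm{Range}_t=\frac{\max\boldsymbol\alpha_t}{\min\boldsymbol\alpha_t},\qquad 
\mathrm{Sharp}_t=\operatorname{tr}\nabla^2f(\boldsymbol\theta_t),\qquad 
\mathrm{Risk}_T=\frac4{\sigma h}\cdot\frac1{|\mathcal W_T|}\sum_{t\in\mathcal W_T}f(\boldsymbol\theta_t).$$

The normalisation of the risk does not depend on $\tau$. For SET-Adam,

$$\mathrm{Range}_t=\frac{\sqrt{1+\max_l\hat v_{l,t}}-\tau}{1-\tau}.\tag{3}$$

### C. Slow dynamics along the minimisers

The momentum parameters enter through two numbers,

$$\kappa=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2},\qquad p=\frac{\beta_1(1-\beta_2)}{(1+\beta_1)(1-\beta_1\beta_2)} .$$

For a smooth positive $\phi$, define

$$E(s)=\frac{s\phi'(s)}{\phi(s)},\qquad n=\frac1{1-\kappa+\kappa E},\qquad \tilde\phi=\frac\phi n,\qquad \tilde E=\frac{s\tilde\phi'}{\tilde\phi}=E+\kappa n\,sE' .$$

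A subscript $l$ means evaluation at $s_l$, which equals $R/a_l$ on $\mathcal M$. Set

$$q_l=\frac{\phi_l}{a_l},\qquad Q=\sum_lq_l,\qquad \tilde Q=\sum_l\frac{q_l}{n_l},\qquad X(a)=\int_1^a\frac{db}{\tilde\phi(R/b)} .$$

The differences $J_l=X(a_l)-X(a_1)$, $l\ge2$, generalise the balancedness quantities of gradient descent [14], whose decay under SGD noise is studied in [15]. They are smooth coordinates on $\mathcal M$: at fixed $J$, all weights increase strictly with $a_1$, so the product constraint determines $a_1$.

With $B$ a scalar Brownian motion, consider on $\mathcal M$ the equation

$$dJ_l=(n_l-n_1)\,dB+(\mu_l-\mu_1)\,du,\tag{4}$$

where

$$\mu_l=-\tfrac12\tilde E_l\,(Q^2/\tilde Q-n_lq_l)-p\,n_l(1-E_l)(Q-q_l).$$

**Lemma 1.** *Suppose $1-\kappa+\kappa E>0$ everywhere. Start (2) and (4) at the same point of $\mathcal M$, and define*

$$\Gamma^h(h^2t)=\Big(\boldsymbol a_t,\ \sqrt{\hat{\boldsymbol v}_{t+1}},\ \frac{4h}\sigma\sum_{k<t}f(\boldsymbol\theta_k)\Big),\qquad 
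\Gamma(u)=\Big(\boldsymbol a(u),\ \boldsymbol s(\boldsymbol a(u)),\ \int_0^u\frac{Q^2}{\tilde Q}\Big),$$

*with $\Gamma^h$ interpolated linearly. For every $T$ and every set $\mathcal O$ of continuous paths on $[0,T]$ that is open in the uniform norm,*

$$\liminf_{h\to0}\mathbb P(\Gamma^h\in\mathcal O)\ge\mathbb P(\Gamma\text{ exists on }[0,T]\text{ and }\Gamma\in\mathcal O).$$

*Proof.* See Appendix A. ∎

At $\kappa=p=0$, equation (4) becomes

$$\dot J_l=\tfrac12\big[E_1(Q-q_1)-E_l(Q-q_l)\big].\tag{5}$$

**Lemma 2.**

*(a) Solutions of (4) and (5) preserve the sign of every difference $a_l-a_k$.*

*(b) If $1\le n\le\bar n<2$, then $Q^2/\tilde Q-n_lq_l=\vartheta_l(Q-q_l)$ with $1-(\bar n-1)^2\le\vartheta_l\le\bar n$. Consequently,*

$$\mu_l=-\tfrac12(Q-q_l)\hat E_l,\qquad \hat E_l=\vartheta_l\tilde E_l+2p\,n_l(1-E_l).\tag{6}$$

*(c) Suppose $E$ is bounded below and the solution of (5) exists on $[0,T]$. As $\beta_2\to1$ with $\beta_1$ fixed, the solution of (4) converges to it uniformly on $[0,T]$ in probability.*

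*Proof.* See Appendix B. ∎

## III. Main Results

### A. On training without down-translating

**Theorem 1.** *Let $\beta_2\ge\max(\beta_1,0.9)$. For SGD with momentum, Adam, Adam$^\star$, and SET-Adam with $\tau=0$, the solution of (4) converges almost surely to $\boldsymbol 1$, for every $R>0$ and every start in $\mathcal M$. Hence, as first $\eta\to0$ and then $T\to\infty$,*

$$\mathrm{Sharp}_t\to L,\qquad \mathrm{Risk}_T\to L\,n(R)\phi(R)$$

*in probability, uniformly over $t\in\mathcal W_T$. For SET-Adam with $\tau=0$, also $\mathrm{Range}_t\to\sqrt{1+R^2}$.*

*Proof.* See Appendix C. ∎

For the three adaptive methods, the limiting risk is at most $10L/9$. The stepsizes of the $L$ active weights become equal, which is the behaviour that range suppression aims for.

### B. On training with down-translating

**Theorem 2.** *Fix $L\ge2$ and $\tau\in(0,1)$, and put*

$$\Lambda=\Big(\frac{\tau R}{\sqrt{1-\tau^2}}\Big)^{L-1},\qquad R=\frac\sigma{\sqrt{d\epsilon}} .$$

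*There are constants $R_0$ and $C$, depending only on $L$ and $\tau$, with the following property. Let $R\ge R_0$ and $\beta_1\in[0,1)$, and start SET-Adam at any point of $\mathcal M$ whose smallest entry is unique. For every sufficiently large $T$, the event that the ratios*

$$\frac{\mathrm{Range}_t}{R\Lambda/(1-\tau)},\qquad \frac{\mathrm{Sharp}_t}{\Lambda^2},\qquad \frac{\mathrm{Risk}_T}{\Lambda}$$

*lie in $[1-C/R,\,1+C/R]$ for all $t\in\mathcal W_T$ satisfies $\lim_{\beta_2\to1}\liminf_{\eta\to0}\mathbb P=1$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The start may be arbitrarily close to the flattest minimiser. The large range is also not caused by counting the zero weights. The proof shows that $L-1$ of the $s_l$ stay bounded as $R\to\infty$, so the range over the active weights alone is $\Theta(R^L)$.

### C. On training with the default parameters

In Theorem 2, the required closeness of $\beta_2$ to 1 depends on the instance. The next result uses the values that [1] adopts for image classification and LSTMs.

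**Theorem 3.** *Let $(\beta_1,\beta_2,\tau)=(0.9,0.999,0.5)$, and let $L,d\ge2$ and $\epsilon>0$ be arbitrary. Choose $\sigma$ so that $R=10\cdot20^{1/L}$. Start SET-Adam at*

$$a_1=20^{1/L-1},\qquad a_2=\dots=a_L=20^{1/L},$$

*and put $T=150R/L$. For all sufficiently small $\eta$, with probability at least $0.99$,*

$$\mathrm{Range}_t>4^{L+3},\qquad \mathrm{Sharp}_t>16^L,\qquad \mathrm{Risk}_T>4^L\qquad\text{for all }t\in\mathcal W_T.$$

*Proof.* See Appendix E. ∎

This run begins with range below $400$ and sharpness below $L+400$. By Theorem 1, changing only $\tau$ to $0$ gives a limiting range below $45$, sharpness $L$, and risk below $1.002L$.

### D. On other ways of uplifting the stepsizes

One might try to repair down-translating by using a different formula. Any smooth coordinatewise stepsize rule corresponds to some $\phi$ in (2), and Adam with $\epsilon=0$ corresponds to $\phi\equiv1$. We call $\boldsymbol 1$ *repelling* if all eigenvalues of the linearisation of (5) there are positive.

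**Theorem 4.** *Let $\phi$ be smooth and positive, and consider (5).*

*(a) If $E$ is positive and non-increasing, every solution converges to $\boldsymbol 1$, for all $L$ and $R$.*

*(b) If $E'(R)>0$, then $\boldsymbol 1$ is repelling for all large $L$.*

*(c) If $\phi(s)\to1$ as $s\to\infty$ and $\phi>1$ somewhere, then for every $L\ge2$ there is an $R$ for which $\boldsymbol 1$ is repelling.*

*Proof.* See Appendix F. ∎

**Remark 2.** Part (a) covers both placements of $\epsilon$. With Lemma 2(c), it shows that the four methods of Theorem 1 also reach the flattest minimiser in the order of limits used in Theorem 2. Part (c) covers every $\tau\in(0,1)$.

## IV. Conclusions

The favourable range and generalisation observed for SET-Adam cannot be guaranteed on all diagonal linear networks, even up to a factor polynomial in the depth. In our example, down-scaling reduces to a constant factor and $\epsilon$-embedding is harmless. Down-translating alone reverses the drift towards the flattest minimiser.

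These are worst-case results. They use one active path, two-point noise, and a stepsize that is small in terms of all other parameters, including $L$. They contradict neither the convex theorem nor the experiments of [1]. Networks with several active paths, where the cosine also fluctuates, remain open.

## Appendix A: Proof of Lemma 1

We remove the EMA fluctuations by the Poisson-equation method of stochastic approximation [16]. Put

$$x=\sum_l\log a_l,\qquad V_l=\phi_l,\qquad W_l=\tilde\phi_l.$$

Then $\rho=(e^x-1)/\sigma$, and

$$V\cdot\nabla x=Q,\qquad W\cdot\nabla x=\tilde Q,\qquad V\cdot\nabla\log s_l=Q-q_l .$$

Fix a compact box $\mathcal K\subset(0,\infty)^L$ with the start in its interior. Take $r>0$ so small that $|x|\le r$ implies $|\rho|\le1/2$. Let $t^*$ be the first $t$ at which $\boldsymbol a_t\notin\mathcal K$, or $|x_t|>r$, or $h^2t\ge T$.

For $1\le t\le t^*$ we have $|e_t|\in[1/2,3/2]$. Hence $\hat v_{l,t}$ lies in a compact subset of $(0,\infty)$, and each step is $O(h)$. All estimates below concern these times and have deterministic constants independent of $t$ and $h$. Functions without an argument are evaluated at $\boldsymbol a_{t-1}$. The constant $\beta<1$ may increase from line to line.

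**Step 1: fast processes.** Extend $(\xi_t)$ to all integers, with natural filtration $(\mathcal F_t)$. Call a bounded process $Z_t=Z(\xi_t,\xi_{t-1},\dots)$ *fading* if changing the signs at lags at least $j$ changes it by $O(\beta^j)$. Sums and products of fading processes are fading. Parity refers to reversing all signs, so odd processes have mean zero.

For a centred fading $Z$, the process $\check Z_t=\sum_{k\ge1}\mathbb E[Z_{t+k}\mid\mathcal F_t]$ is fading and has the same parity. Moreover, $\Delta_t=Z_t+\check Z_t-\check Z_{t-1}$ is a bounded martingale difference. For smooth $\psi$, writing $\psi_t=\psi(\boldsymbol a_t)$, we have

$$\psi_{t-1}Z_t=\psi_{t-1}\Delta_t+\big[\psi_{t-1}\check Z_{t-1}-\psi_t\check Z_t\big]+(\psi_t-\psi_{t-1})\check Z_t .\tag{7}$$

Let $M_t$ and $N_t$ be the stationary EMAs of $\xi_t$ with parameters $\beta_1$ and $\beta_2$. Define

$$S_{t,j}=\sum_{i=1}^jM_{t-i},\qquad P_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jS_{t,j}\xi_{t-j},\qquad P'_t=(1-\beta_2)\sum_{j\ge0}\beta_2^jS_{t,j}.$$

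The processes $M,N,P,P'$ are fading. Put $\omega=\beta_1/(1+\beta_1)$. From $\mathbb E[M_tM_{t-i}]=(1-2\omega)\beta_1^i$ and $\mathbb E[S_{t,j}\xi_{t-j}]=1-\beta_1^j$, geometric summation gives

$$\mathbb EM_t^2=1-2\omega,\qquad \mathbb E[M_tN_t]=\kappa,\qquad \mathbb EP_t=\omega,\qquad \mathbb E[M_tP'_t]=\omega-p.\tag{8}$$

**Step 2: expansion of one update.** Write $\boldsymbol a_t-\boldsymbol a_{t-1}=hU_t$. Since the steps are $O(h)$, we have $U_t=VM_t+O(|x|+h+\beta^t)$. The term $\beta^t$ accounts for the finite history, with or without bias correction. For $j<t$, it follows that

$$\boldsymbol a_{t-1}-\boldsymbol a_{t-1-j}=hVS_{t,j}+O\big(hj(|x|+hj+\beta^{t-j})\big).$$

Up to an error of the same size,

$$e_{t-j}s_l(\boldsymbol a_{t-1-j})=s_l\big[\xi_{t-j}-\rho-h(Q-q_l)S_{t,j}\xi_{t-j}+h(V\cdot\nabla\rho)S_{t,j}\big].$$

Average this expression and its square with the geometric EMA weights. With $\mathrm{err}=|x|^3+h|x|+h^2+\beta^t$, we obtain

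$$\begin{aligned}
\hat m_{l,t}&=s_l\big[M_t-\rho-h(Q-q_l)P_t+h\cdot\mathrm{odd}\big]+O(\mathrm{err}),\\
\hat v_{l,t}&=s_l^2\big[1-2\rho N_t+\rho^2-2h(Q-q_l)P'_t+h\cdot\mathrm{even}\big]+O(\mathrm{err}).
\end{aligned}$$

Here "odd" and "even" denote finite sums of smooth functions of $\boldsymbol a_{t-1}$ times fading processes of that parity. The derivative of $\log(\phi(s)/s)$ with respect to $\log s$ is $E-1$. Therefore

$$\begin{aligned}
U_{l,t}={}&\phi_lM_t-\rho\phi_l\big[1+(E_l-1)M_tN_t\big]-h\phi_l(Q-q_l)\big[P_t+(E_l-1)M_tP'_t\big]\\
&+\rho^2\cdot\mathrm{odd}+h\cdot\mathrm{odd}+O(\mathrm{err}).
\end{aligned}\tag{9}$$

**Step 3: a discrete Itô formula.** For smooth $G$,

$$G(\boldsymbol a_t)-G(\boldsymbol a_{t-1})=h\nabla G\cdot U_t+\tfrac12h^2\nabla^2G[V,V]M_t^2+O(h\,\mathrm{err}).$$

Insert (9), split each fading process into its mean and its centred part, and apply (7) to the centred parts.

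- For $h(V\cdot\nabla G)M_t$, we have $\Delta_t=\xi_t$ and $\check M_t=\frac{\beta_1}{1-\beta_1}M_t$. The last term of (7) contributes $h^2V\cdot\nabla(V\cdot\nabla G)\,M_t\check M_t+O(h\,\mathrm{err})$, and $\mathbb E[M_t\check M_t]=\omega$.
- The term of order $h\rho$ has mean part $-h\rho\,W\cdot\nabla G$. Its centred part is even, so the last term of (7) contributes $h^2\cdot\mathrm{odd}+O(h\,\mathrm{err})$.
- Finally apply (7) to $h\rho^2\cdot\mathrm{odd}$ and to the centred parts of all terms of order $h^2$, including those just produced. The last term of (7) is now $O(h^2|x|+h^3)$.

By (8), the total coefficient of $h^2\nabla^2G[V,V]$ is $\frac12(1-2\omega)+\omega=\frac12$. The total coefficient of $h^2\partial_lG$ is

$$D_l=\phi_l(Q-q_l)\big[\omega E_l-\omega-(E_l-1)(\omega-p)\big]=p\,\phi_l(E_l-1)(Q-q_l).$$

Absorb the telescoping terms into an adapted process $\hat G_t=G(\boldsymbol a_t)+O(h)$. With $\mathcal LG=\frac12\nabla^2G[V,V]+D\cdot\nabla G$, we get

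$$\hat G_t-\hat G_{t-1}=h(V\cdot\nabla G)\xi_t-h\rho\,W\cdot\nabla G+h^2\mathcal LG+\zeta_t+O(h\,\mathrm{err}),\tag{10}$$

where $\zeta_t=O(h|x|+h^2)$ is a martingale difference.

**Step 4: the iterates stay near $\mathcal M$.** Apply (10) to $G=x$. The increments of $\hat x$ are $O(h)$. Since $x_0=0$, we also have $|x_{t-1}|=O(ht)$, so $h\beta^t|x|^3=O(h^4)$. Thus

$$\mathbb E[\hat x_t^4-\hat x_{t-1}^4\mid\mathcal F_{t-1}]=-4hx^3\rho\tilde Q+O(hx^6+h^2x^2+h^4)\le-\lambda hx^4+Ch^3$$

for some $\lambda>0$, by Young's inequality, provided $r$ is small. Summing up to $t^*$ gives

$$\mathbb E\hat x_{t^*}^4=O(h),\qquad \mathbb E\sum_{t\le t^*}x_{t-1}^4=O(1).$$

The first bound holds for every small $r$, so $\max_{t\le t^*}|x_t|\to0$ in probability. The second and Hölder's inequality give $\mathbb E\sum_{t\le t^*}|x_{t-1}|^k=O(h^{k/2-2})$ for $k\le4$.

The terms $h\,\mathrm{err}$ therefore have expected sum $O(\sqrt h)$. Martingale differences of size $O(h|x|+h^2)$ have total variance $O(h)$. By Markov's and Doob's inequalities, the partial sums of both kinds of term tend to zero uniformly in probability.

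**Step 5: identification of the limit.** Put $G_l=X(a_l)-\tilde E_lx^2/(2\tilde Q)$. Since

$$W\cdot\nabla X(a_l)=\frac{\tilde\phi(Re^x/a_l)}{\tilde\phi(R/a_l)}=1+\tilde E_lx+O(x^2),$$

we have $W\cdot\nabla G_l=1+O(x^2)$. So for $G=G_l-G_1$, the second term on the right of (10) is $O(h|x|^3)$.

On $\mathcal M$, we have $X'(a_l)=1/\tilde\phi_l$ and $X''(a_l)=\tilde E_l/(a_l\tilde\phi_l)$. These give $V\cdot\nabla G_l=n_l$ and $\mathcal LG_l=\mu_l$. Replacing $\boldsymbol a_t$ by $e^{-x_t/L}\boldsymbol a_t\in\mathcal M$ changes the coefficients by $O(|x_t|)$. Hence the coordinates $J_t$ of this projected point satisfy

$$J_t=J_0+h\sum_{k\le t}\Sigma(J_{k-1})\xi_k+h^2\sum_{k\le t}b(J_{k-1})+o(1),\tag{11}$$

uniformly in probability for $t\le t^*$, where $\Sigma$ and $b$ are the coefficients of (4).

Next apply (10) to $G=x^2/\tilde Q$. Here

$$\rho\,W\cdot\nabla G=4f/\sigma+O(|x|^3),\qquad \mathcal LG=Q^2/\tilde Q+O(|x|),\qquad V\cdot\nabla G=O(|x|).$$

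So the partial sums of $4hf/\sigma-h^2Q^2/\tilde Q$ tend to zero uniformly in probability. Directly from its definition, the bias-corrected second moment satisfies $\hat v_{l,t}=s_l^2+O(|x|+h)$.

We use the following case of Kurtz and Protter [17, Theorem 5.4]. If $\Sigma,b$ are bounded and Lipschitz and (11) holds uniformly in probability on the whole horizon, then $J_{\lfloor u/h^2\rfloor}$ converges in law to the solution of $dJ=\Sigma\,dB+b\,du$.

To apply it, modify the coefficients outside the image of $\mathcal K$, and continue $J_t$ after $t^*$ by the exact Euler recursion. If the continued path stays in a fixed compact subset of the interior of $\mathcal K$ and $\max|x_t|$ is small, no early stopping has occurred. The portmanteau theorem gives the claim for paths inside $\mathcal K$. Letting $\mathcal K$ exhaust $(0,\infty)^L$ finishes the proof. ∎

## Appendix B: Proof of Lemma 2

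(a) The drift and diffusion coefficients of $Z=X(a_l)-X(a_k)$ are smooth and vanish when $Z=0$. Thus $dZ=Z(\gamma_1\,dB+\gamma_2\,du)$ with locally bounded $\gamma_1,\gamma_2$. It follows that $Z$ is its initial value times a positive stochastic exponential.

(b) The Cauchy–Schwarz inequality gives $Q^2/\tilde Q\le\sum_kn_kq_k$, which is the upper bound. For the lower bound, $n_k\ge1$ gives

$$Q^2/\tilde Q\ge2n_lQ-n_l^2\tilde Q\ge n_lq_l+(2n_l-n_l^2)(Q-q_l).$$

(c) As $\beta_2\to1$, both $\kappa$ and $p$ tend to zero. In fixed coordinates on $\mathcal M$, the coefficients are jointly smooth in $(\boldsymbol a,\kappa,p)$, and the diffusion coefficient vanishes at $\kappa=0$. Apply Doob's and Gronwall's inequalities in a compact neighbourhood of the solution of (5). ∎

## Appendix C: Proof of Theorem 1

The assumption gives $\kappa\le1-\beta_2\le1/10$ and $p\le\beta_1/(1+\beta_1)^2\le1/4$. Put $y=1-E$. For SGD, $y=0$. For the other methods, $y=s^\nu/(1+s^\nu)$, with $\nu=1$ for Adam and $\nu=2$ otherwise. In all cases,

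$$n=\frac1{1-\kappa y}\in[1,10/9],\qquad \tilde E=(1-y)(1-\nu\kappa ny)>0 ,$$

where $\nu$ is irrelevant for SGD. As functions of $y$, these satisfy $(ny)'=n^2\le100/81$ and $\tilde E'\le-7/9$. For fixed $\vartheta\ge80/81$, the function $\vartheta\tilde E+2pny$ therefore has derivative at most $-560/729+450/729<0$.

Suppose $a_l>a_k$. Then $y_l\le y_k$, $n_l\le n_k$ and $q_l<q_k$. By Lemma 2(b),

$$\begin{aligned}
-2\mu_l&=\tilde E_l(Q^2/\tilde Q-n_lq_l)+2pn_ly_l(Q-q_l)\\
&>(Q-q_k)(\vartheta_k\tilde E_l+2pn_ly_l)\\
&\ge(Q-q_k)(\vartheta_k\tilde E_k+2pn_ky_k)=-2\mu_k .
\end{aligned}$$

The order of the weights is preserved. Hence $Z=X(\max_la_l)-X(\min_la_l)$ is a nonnegative local supermartingale, with strictly negative drift away from $\boldsymbol 1$.

Its sublevel sets in $\mathcal M$ are compact, because $\min_la_l\le1$ and $X(a)\to\infty$ as $a\to\infty$. Almost surely $Z$ is bounded, so the solution is global. Also, $Z$ converges and its drift is integrable over $[0,\infty)$. A positive limit would keep the drift bounded away from zero, so $Z\to0$ and $\boldsymbol a(u)\to\boldsymbol 1$.

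At $\boldsymbol 1$ we have $Q^2/\tilde Q=Ln(R)\phi(R)$. Lemma 1 and (3) give the remaining claims. ∎

## Appendix D: Proof of Theorem 2

Put $w=\sqrt{1+s^2}$. For SET-Adam,

$$E=\frac{1-\tau w}{w(w-\tau)}\ge-\frac\tau w,\qquad 
\frac{dE}{dw}=\frac{\tau w^2-2w+\tau}{w^2(w-\tau)^2},\qquad 
\frac{d(s\phi)}{dw}=\frac{w^2-2\tau w+1}{(w-\tau)^2}>0.\tag{12}$$

In particular, $q_l=s_l\phi_l/R$ increases with $s_l$ on $\mathcal M$.

In this appendix, regard $E$ as a function of $c=1/s$, so that $c_l=a_l/R$. By (12), $E$ starts from $0$ at $c=0$, decreases to a negative minimum, and then increases. It has a simple zero at $c_*=\tau/\sqrt{1-\tau^2}$.

We first solve (5). Label the layers so that $a_1$ is the smallest weight, and write

$$j_l=J_l/R=Y(c_l)-Y(c_1),\qquad Y(c)=\int_0^c\big(\sqrt{1+b^2}-\tau b\big)\,db .$$

Note that $Y'\ge\sqrt{1-\tau^2}$. By Lemma 2(a), $j_l>0$ at all times. Since $a_1\le1$, we have $c_1\le1/R$ and $Y(c_1)\le2/R$.

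For large $R$, the point $1/R$ lies on the decreasing branch of $E$. Let $c'<c_*$ be the point on the increasing branch with $E(c')=E(1/R)$. As $|E(1/R)|\le\tau/R$, we have $c_*-c'=O(1/R)$. Two cases determine the motion.

- If $j_l\le Y(c')-2/R$, then $c_1<c_l\le c'$, so $E_l\le E_1<0$. Since $Q-q_l>Q-q_1>0$, equation (5) gives $\dot j_l>0$.
- If $j_l\ge Y(c_*)$, then $c_l>c_*$, so $E_l>0>E_1$ and $\dot j_l<0$.

Each $j_l$ therefore stays in a compact subinterval of $(0,\infty)$. The solution stays in a compact subset of $\mathcal M$, on which both strict inequalities hold uniformly. After a finite time, every $j_l$ remains in $[Y(c')-2/R,\ Y(c_*)]$. From then on,

$$c_l=c_*+O(1/R)\quad(l\ge2),\qquad \frac1{a_1}=\prod_{l\ge2}Rc_l=\Lambda\,(1+O(1/R)).$$

For $l\ge2$, both $1/a_l$ and $q_l$ are $O(1/R)$. Also $\phi_1=1+O(1/R)$. Up to factors $1+O(1/R)$, we thus have

$$s_1=R\Lambda,\qquad \sum_la_l^{-2}=\Lambda^2,\qquad Q=\Lambda.$$

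Since $\tilde Q=Q$ at $\kappa=0$, the theorem follows from Lemma 2(c), Lemma 1 on $[0,2T]$, and (3). ∎

## Appendix E: Proof of Theorem 3

**Numerical bounds.** Here $\kappa<0.001$ and $p<0.0047$. By (12),

$$E=\frac{2-w}{w(2w-1)},$$

and its minimum is at $w=2+\sqrt3$. So $-0.072<E\le1$ and $1\le n<1.0011$. For $w\ge2$, (12) also gives $|sE'(s)|\le2w/(2w-1)^2\le4/9$. Inserting these bounds in (6) yields

$$E_l-0.001\le\hat E_l\le E_l+0.012\qquad\text{whenever }w_l\ge2.\tag{13}$$

Again put $c_l=1/s_l$ and $j_l=J_l/R=Y(c_l)-Y(c_1)$, where now

$$Y(0)=0,\qquad Y'(c)=n\cdot\big(\sqrt{1+c^2}-c/2\big).$$

Then $Y'\ge0.86$ everywhere, and $Y'\le1.002$ on $[0,1]$. Initially $c_1=0.005$ and $c_l=0.1$ for $l\ge2$. So all the $j_l$ start at a common value $j^0\ge0.0817$.

**The drift.** Stop (4) when some $j_l$ falls to $j^0-0.005$. Until then,

$$Y(c_1)\le Y(0.005)+0.005<0.0101,$$

since otherwise every weight would exceed its initial value, contradicting the product constraint. Hence $c_1<0.012$. By (12) and (13), $-0.007\le\hat E_1\le0.012$.

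If in addition $j_l\le0.41$, then $0.0767\le Y(c_l)\le0.4201$. This gives $2.04\le s_l\le13.1$, so $2.27\le w_l\le14$. Since $E$ decreases and then increases, checking the two endpoints gives $E_l\le-0.031$. Thus $\hat E_l\le-0.019$.

We have $s\phi(s)\ge s-\frac12$, $\prod_ks_k=R^L$ and $R\ge10$. The AM–GM inequality therefore gives $Q\ge0.95L$. As $q_l\le q_1$, the drift of $j_l$ on $\{j_l\le0.41\}$ satisfies

$$\frac{\mu_l-\mu_1}R\ge\frac{0.019(Q-q_l)-0.007(Q-q_1)}{2R}\ge\frac{0.003\,Q}R\ge\frac{0.42}T .\tag{14}$$

There is no explosion before the stopping time. Indeed, $\tilde E(s)\to1$ as $s\to0$. So when $j_l$ is large we have $\hat E_l\ge1/2$, and the drift of $j_l$ is negative. Its diffusion coefficient is bounded.

**The noise.** Let $K_l$ be the martingale part of $j_l$, accumulated only while $j_l\le0.41$ and before stopping. At those times,

$$|n_l-n_1|=\kappa n_ln_1|E_l-E_1|\le7.3\times10^{-5}.$$

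The quadratic variation of $K_l$ on $[0,2T]$ is thus at most $(7.3\times10^{-5})^2\cdot2T/R^2\le1.6\times10^{-7}/L$. By the exponential martingale inequality, with probability at least $1-2Le^{-19L}>0.999$, every $|K_l|$ stays below $0.0025$ on $[0,2T]$. We work on this event.

**Conclusion.** Suppose $j_l(u)<0.41$. Let $u'$ be the last earlier time at which $j_l=0.41$, or $0$ if there is none. By (14),

$$j_l(u)>j_l(u')+0.42\,(u-u')/T-0.005 .$$

Hence stopping does not occur by time $2T$, and $j_l>0.405$ throughout $[T,2T]$. On that interval, $c_l>0.4$ for all $l\ge2$, so each of these weights has grown more than fourfold. Consequently,

$$s_1>200\cdot4^{L-1},\qquad 1/a_1>\sqrt{20}\cdot4^{L-1}>4^L.$$

Finally, $Q^2/\tilde Q\ge Q\ge\phi_1/a_1\ge1/a_1$, because $\phi(s)\ge1$ for $s\ge3/4$. Lemma 1 and (3) transfer these strict inequalities to the iterates. ∎

## Appendix F: Proof of Theorem 4

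(a) If $a_l>a_k$, then $E_l\ge E_k>0$ and $Q-q_l>Q-q_k>0$. By (5), $X(a_l)-X(a_k)$ is strictly decreasing. Since $\phi$ is increasing, $X(a)\to\infty$ as $a\to\infty$. The compactness argument of Appendix C then gives convergence to $\boldsymbol 1$.

(b) At $\boldsymbol 1$ we have $q_l=\phi(R)$ and $Q=L\phi(R)$. Also $dq_l/d\log s_l=(1+E_l)q_l$, and $\log(s_1/s_l)=\phi(R)J_l+O(\|J\|^2)$. So (5) linearises to

$$\dot J_l=\tfrac12\phi(R)^2\Big[(L-1)RE'(R)-E(R)\big(1+E(R)\big)\Big]J_l .\tag{15}$$

If $E'(R)>0$, the bracket is positive for large $L$.

(c) The hypotheses give a point $s_0$ with $E(s_0)<0$. Suppose the bracket in (15) is non-positive for every $R$. Choose $\gamma$ with $\max(E(s_0),-1)<\gamma<0$. Wherever $E=\gamma$, we then have $E'<0$, so $E<\gamma$ on $[s_0,\infty)$. Integrating gives

$$\phi(s)\le\phi(s_0)(s/s_0)^\gamma\to0,$$

which contradicts $\phi(s)\to1$. ∎

## References

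[1] G. Zhang, "On suppressing range of adaptive stepsizes of Adam to improve generalisation performance," arXiv:2302.01029, 2023.

[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[3] L. Luo, Y. Xiong, Y. Liu, and X. Sun, "Adaptive gradient methods with dynamic bound of learning rate," ICLR, 2019.

[4] L. Liu et al., "On the variance of the adaptive learning rate and beyond," ICLR, 2020.

[5] J. Zhuang et al., "AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients," NeurIPS, 2020.

[6] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process," COLT, 2020.

[7] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," ICLR, 2022.

[8] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," Ann. Probab., vol. 19, 1991.

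[9] X. Li, H. Wen, and K. Lyu, "Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold," NeurIPS, 2025, arXiv:2511.02773.

[10] K. Zhang, H. Wen, X. Li, and K. Lyu, "Fine-grained analysis of Adam's implicit bias near the minimizer manifold," arXiv:2612.00236, 2026.

[11] M. D. Cattaneo, J. M. Klusowski, and B. Shigida, "On the implicit bias of Adam," arXiv:2309.00079, 2023.

[12] Y. Xu, P. Beneventano, I. Chuang, and L. Ziyin, "Does SGD seek flatness or sharpness? An exactly solvable model," arXiv:2602.05065, 2026.

[13] B. Woodworth et al., "Kernel and rich regimes in overparametrized models," COLT, 2020.

[14] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," NeurIPS, 2018.

[15] L. Ziyin, H. Li, and M. Ueda, "Law of balance and stationary distribution of stochastic gradient descent," preprint, 2023.

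[16] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[17] T. G. Kurtz and P. Protter, "Weak limit theorems for stochastic integrals and stochastic differential equations," Ann. Probab., vol. 19, 1991.
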